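# More Feedback versus Less Feedback for Greedy Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive influence maximization, seeds are chosen one at a time and part of the cascade is observed after each choice. Chen, Peng, Schoenebeck and Tao showed that feedback can hurt the greedy algorithm, but that greedy with feedback always keeps a $1-1/e$ fraction of what it obtains with none. We ask how much *additional* feedback can hurt. The *greedy feedback gap* compares greedy when it sees whole cascades with greedy when it sees only $r$ hops around each seed.

For the triggering model we determine the infimum of this ratio for every $r$. For myopic feedback ($r=1$) it is exactly $1-1/\sqrt e$. For every $r\ge2$ it is zero, and a single extra hop can already cost an unbounded factor. The proof also shows that two hops of feedback suffice for an unbounded adaptivity gap. Finally, the infimum is positive but polynomially small in $r$ for the linear threshold model, while it stays at $1-1/e$ for the independent cascade model.

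## 1. Introduction

Influence maximization asks for $k$ seeds in a network whose random cascade reaches as many vertices as possible in expectation (Kempe, Kleinberg and Tardos, 2003). In the adaptive version, the seed-picker receives feedback after each seed. *Myopic* feedback shows the edges leaving the seeds, and *full-adoption* feedback shows the edges leaving all infected vertices (Golovin and Krause, 2011). Under either one, the standard algorithm picks a seed of largest conditional expected gain.

Chen, Peng, Schoenebeck and Tao (2022), henceforth CPST, compared each of these two greedy policies with non-adaptive greedy. Both can be worse than it, and in both cases the worst ratio is $1-1/e$. This leaves the comparison between the two adaptive policies. Suppose a seed-picker already watches the neighbors of its seeds, or their $r$-hop neighborhoods, and is offered a view of the whole cascade. An optimal policy cannot lose by accepting. How much can greedy lose?

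### 1.1 Our Results

Let $\rho_r$ be the infimum of the ratio between the influence of full-adoption greedy and that of $r$-hop greedy. Table 1 lists our results.

| Model | $r=0$ (CPST) | $r=1$ (myopic) | $2\le r<\infty$ |
|---|---|---|---|
| Triggering | $1-1/e$ | $1-1/\sqrt e$ (Thm 3.1) | $0$ (Thm 4.1) |
| Linear threshold | $1-1/e$ | $\ge 1-1/\sqrt e$ (Thm 3.1) | $\Omega\big(\frac1{r^2\log r}\big)$ and $O\big(\frac{\log r}{\sqrt r}\big)$ (Thm 5.1) |
| Independent cascade | $1-1/e$ | $1-1/e$ (Remark 5.4) | $1-1/e$ (Remark 5.4) |

*Table 1: The infimum $\rho_r$ of the greedy feedback gap.*

The lower bounds hold against the *optimal* $r$-hop policy. The upper bounds hold for every tie-breaking rule, even if the better-informed policy sees only $r+1$ hops. So the constant-factor guarantee of CPST survives against myopic policies, with a different sharp constant, and fails at two hops.

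The constructions also strengthen the second main result of CPST, that the adaptivity gap and the greedy adaptivity gap are unbounded for triggering models with full-adoption feedback. Their proof observes cascades of growing depth. Section 4 needs only two hops. Section 5.1 stays within the linear threshold model, a case they left open.

### 1.2 Related Work

For independent cascades, full-adoption greedy is a $(1-1/e)$-approximation to the best adaptive policy (Golovin and Krause, 2011). With myopic feedback, that model has a constant adaptivity gap (Peng and Chen, 2019), and myopic greedy obtains $1-1/\sqrt e$ of the myopic optimum (D'Angelo, Poddar and Vinci, 2021). The last result has the same constant as Theorem 3.1 but concerns a different policy and model. For full-adoption feedback, de Azevedo and Hennebelle (2026) bound the adaptivity gap of independent cascades by $O(\log n/\log\log n)$.

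Yuan and Tang (2017) and Tong and Wang (2019) study intermediate feedback in which the seed-picker waits while all cascades advance. They compare greedy with optimal policies. Our observation radius stays fixed, as in the myopic model of CPST.

The closest result to Theorem 3.1 is due to Fujii and Sakaue (2019). They prove a $1-e^{-(k+1)/2k}$ guarantee for triggering models on one-directional bipartite graphs, where the two feedback models coincide. They also show that their adaptive submodularity ratio can be arbitrarily small on general graphs. Our guarantee holds on all graphs.

We reuse several ideas. From CPST we take decoys of geometrically decreasing weight and seeds that act on many copies of a gadget at once. The star in Section 3.2 is that of Fujii and Sakaue. Giving seeds a second chance in a fresh realization, as in Section 3.3, goes back to Peng and Chen and to D'Angelo et al. The gadget in Section 5.1 is the classical Wright–Fisher model.

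## 2. Preliminaries

### 2.1 Triggering Model

Each vertex $v$ of a finite directed graph independently draws a *triggering set* $T_v$ of in-neighbors. The edge $(u,v)$ is *live* if $u\in T_v$. A seed set $S$ infects the set $I(S)$ reachable from it by live edges. We write
$$\sigma(S)=\mathbb E|I(S)|,\qquad \sigma(v)=\sigma(\{v\}),\qquad \mu=\max_v\sigma(v).$$

In the *independent cascade model* (ICM), all edges are live independently. In the *linear threshold model* (LTM), each $v$ draws at most one *parent*, choosing $u$ with probability $w(u,v)$.

### 2.2 Feedback

Let $\mathcal B_j(S)$ be the set of vertices reachable from $S$ by at most $j$ live edges.

**Definition 2.1.** For $1\le r\le\infty$, the *$r$-hop feedback* of $S$ is the status of every edge leaving $\mathcal B_{r-1}(S)$. The $0$-hop feedback is empty.

Thus $r=1$ is myopic feedback and $r=\infty$ is full-adoption feedback. An *$r$-hop policy* chooses each seed from the earlier seeds and their feedback.

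For $r\ge1$ and the current seed set $S$, put $X=\mathcal B_{r-1}(S)$ and $A=\mathcal B_r(S)$. The feedback determines both sets. A given history of a policy occurs exactly when every $T_v\cap X$ takes its observed value. This gives the following.

**Fact 2.2.** Given the history, the triggering sets are independent. For $v\notin A$, the law of $T_v$ is its prior law conditioned on $T_v\cap X=\emptyset$.

### 2.3 Greedy Feedback Gap

The *gain* of $v$ is the expectation of $|I(S\cup\{v\})\setminus I(S)|$ given the history. The expected influence of a policy is the expected sum of the gains of its seeds. The *$r$-hop greedy policy* always picks a vertex of largest gain, and $g_r(k)$ denotes its expected influence with $k$ seeds.

**Definition 2.3.** The *greedy feedback gap* at radius $r$ is $g_\infty(k)/g_r(k)$. Its infimum over all triggering models and budgets is $\rho_r$. The infima over the two special classes are $\rho_r^{\rm ICM}$ and $\rho_r^{\rm LTM}$.

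**Remark 2.4.** Our examples give vertices weights $\omega(v)\ge0$ and count infected weight. They work for every tie-breaking rule, including history-dependent ones.

To remove the weights, attach $\lfloor\Lambda\omega(v)\rfloor$ new sinks to each $v$ by always-live edges. These edges reveal nothing, and such a sink is a worse seed than $v$ unless both have gain zero. The gain of $v$ becomes $\Lambda$ times its weighted gain, up to an error bounded independently of $\Lambda$. There are finitely many histories, so for large $\Lambda$ the error only breaks ties. Hence upper bounds proved with weights apply to $\rho_r$, $\rho_r^{\rm ICM}$ and $\rho_r^{\rm LTM}$.

## 3. Infimum of the Gap for Myopic Feedback

**Theorem 3.1.** We have $\rho_1=1-1/\sqrt e$. Moreover, in every triggering model, $g_\infty(k)$ is at least $1-1/\sqrt e$ times the expected influence of any myopic policy with $k$ seeds.

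Section 3.1 gives a reduction that we use in three constructions. Section 3.2 gives the tight example, and Section 3.3 proves the guarantee.

### 3.1 A Decoy Lemma

Suppose $r$-hop greedy collects much more than $\mu$ per seed on some instance. We add decoys that are worth about $\mu$ each and attract only a policy that sees farther.

Consider a weighted instance of total weight $\Omega$ with $0<\mu<\Omega$, and let $\theta=\mu/\Omega$. Call a greedy step *strong* if its gain is positive and at least $\theta U$, where $U$ is the conditional expected uninfected weight before the step. In particular, every step of gain at least $\mu$ is strong.

**Lemma 3.2.** Let $1\le r<\infty$. Run $r$-hop greedy for $k$ steps, stopping before the first step that is not strong. Suppose that the expected sum of its gains is at least $\Gamma$ under every tie-breaking rule. Then for every $\gamma>0$ there is an instance in which
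$$g_r(k+1)\ge\Gamma,\qquad g_{r'}(k+1)\le3\mu+\Omega\big(1-(1-\theta)^k\big)+\gamma\le(k+3)\mu+\gamma$$
for all $r<r'\le\infty$. It is an LTM if the given instance is.

*Proof.* Let $V$ be the given vertex set and $n=|V|$. Choose a small $\varepsilon>0$, put $\theta'=\theta(1+\varepsilon\theta/2n)<1$, and then choose a much smaller $\zeta>0$. Below, $\omega$ denotes the original weights. Modify the instance as follows.

- Reset the weight of each vertex of $V$ to $\zeta$, and add a vertex $s$ of weight $2\mu$.
- From each $u\in V\cup\{s\}$, draw a path of $r$ always-live edges through new vertices of weight zero. Call its end $\bar u$.
- Add a sink $t$ of weight $\mu$. Its parent is $\bar s$ with probability $1-\varepsilon$, and is $\bar u$ with probability $\varepsilon/n$ for each $u\in V$.
- Add sinks, called *decoys*, of total weight $\Omega$. For $i\le k$, decoy $v_i$ has weight $\theta'(1-\theta')^{i-1}\Omega$. All other decoys are lighter than $v_k$. Each decoy has parent $\bar u$ with probability $\omega(u)/\Omega$, for $u\in V$.

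Every greedy policy seeds $s$ first.

As long as $r$-hop greedy then seeds only vertices of $V$, it sees no edge into $t$ or a decoy. Let $\Delta(u)$ be the gain of $u\in V$ in the original instance, and let $\nu(u)\ge\Delta(u)/\Omega$ be the expected number of vertices of $V$ that it newly infects. The new gain of $u$ is
$$\Delta(u)+(\zeta+\varepsilon\mu/n)\,\nu(u)\ \ge\ (1+\varepsilon\theta/n)\,\Delta(u).$$
A decoy gains at most $\theta'U$, and $t$ gains at most $\varepsilon\mu$. A path vertex with positive gain is strictly worse than the start of its path.

There are finitely many histories. So for small $\varepsilon$ and $\zeta$, whenever the original instance offers a strong step, greedy picks a vertex of $V$ maximizing $\Delta$. Hence $g_r(k+1)\ge\Gamma$.

With $r'>r$ hops, greedy sees the edge $(\bar s,t)$, which is live with probability $1-\varepsilon$. Suppose it is live and $v_1,\dots,v_{i-1}$ have been seeded. Every non-decoy now gains at most $\theta(1-\theta')^{i-1}\Omega+n\zeta$, which is less than the weight of $v_i$. So greedy seeds $v_1,\dots,v_k$ and collects $3\mu+\Omega(1-(1-\theta')^k)$. The other case contributes at most $\varepsilon$ times the total weight. Taking $\varepsilon$ small finishes the proof. ∎

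### 3.2 Tight Example

**Lemma 3.3.** $\rho_1\le1-1/\sqrt e$.

*Proof.* Take $d^2$ rows of $d$ *targets*, each of weight one. Every target has an independent uniform secret in $[d]$. A *guess* in a row names one target and one value. For every way of making one guess in each row, add a source of weight zero. The triggering set of a target consists of the sources that guess its secret. Then $\Omega=d^3$, $\mu=d$ and $\theta=d^{-2}$.

Run myopic greedy, and suppose $q>0$ rows still have an uninfected target. Some source gains at least $q/d\ge\theta U$. So all steps are strong until every target is infected.

While $q>d$, the best source beats every target, so greedy makes a best guess in every unfinished row. After $j$ wrong guesses at a target, a new guess at it succeeds with probability $1/(d-j)$. Greedy therefore stays with a target until it succeeds.

The number of such guesses needed to finish a row is a sum of $d$ independent uniform variables on $[d]$. It has mean $d(d+1)/2$ and variance at most $d^3$. Fix $\alpha>0$ and let $k=\lceil(1/2+\alpha)d^2\rceil$. By Chebyshev's inequality, the expected number of rows unfinished after $k$ steps is at most $d+o(d^2)$.

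Lemma 3.2 thus applies with $\Gamma=(1-o(1))\Omega$. Letting $d\to\infty$ gives $\rho_1\le1-e^{-1/2-\alpha}$, and $\alpha$ is arbitrary. ∎

### 3.3 Lower Bound

We first reduce the guarantee to a bound in terms of $k\mu$.

**Proposition 3.4.** Let $\mathcal C$ be the class of triggering models or the class of LTMs, and let $C\ge1$. Suppose that on every instance in $\mathcal C$, every $r$-hop policy with at most $k$ seeds has expected influence at most $Ck\mu$. Then on $\mathcal C$, $g_\infty(k)$ is at least $1-e^{-1/C}$ times the expected influence of any such policy.

*Proof.* Let $\pi$ be such a policy, with expected influence $V_\pi$. Condition on the first $i$ steps of full-adoption greedy, and let $F$ be the infected set. No live edge leaves $F$. By Fact 2.2, the vertices outside $F$ form a residual instance in $\mathcal C$. Its largest single-vertex influence is the next greedy gain $\Delta$.

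Condition further on $T_v$ for all $v\in F$, which does not change the residual law, and run $\pi$ from its beginning. Its feedback is determined by these fixed sets and by the residual $r$-hop feedback of its seeds outside $F$. So $\pi$ induces an $r$-hop policy on the residual instance, and it infects at most $Ck\Delta$ vertices outside $F$ in expectation. Averaging gives
$$V_\pi\le g_\infty(i)+Ck\,\big(g_\infty(i+1)-g_\infty(i)\big).$$
Hence $V_\pi-g_\infty(k)\le(1-\frac1{Ck})^kV_\pi\le e^{-1/C}V_\pi$. ∎

Failed attempts can make the remaining edges more likely to be live. The next proposition accounts for this by restarting the observed set $A$ in a fresh realization.

**Proposition 3.5.** For $r\ge1$, the expectation of $|I(S)|$ given the history is at most $\sigma(A)$.

*Proof.* Draw fresh sets $T'_v$ from the prior. For $v\notin A$, set $T_v=T'_v$ if $T'_v\cap X=\emptyset$. In all other cases draw $T_v$ independently from its conditional law. By Fact 2.2, $T$ has the correct conditional law.

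Let $I'$ be the set reached from $A$ under $T'$. Suppose $u\in I'\cap T_v$. Then $v\in A$, or $T'_v$ meets $X\subseteq A$, or $T'_v=T_v$. In each case $v\in I'$. Since $S\subseteq I'$, we get $I(S)\subseteq I'$. ∎

**Proposition 3.6.** In every triggering model, a myopic policy with at most $k$ seeds has expected influence at most $2k\mu$.

*Proof.* By Proposition 3.5, it suffices to show that seeding $s$ raises $\sigma(A)$ by at most $2\sigma(s)$ in conditional expectation.

The new observed set is $A\cup\{s\}\cup D$, where each $x\notin A\cup\{s\}$ lies in $D$ with probability
$$q_x=\Pr[s\in T_x\mid T_x\cap S=\emptyset].$$
Adding $s$ to $A$ raises $\sigma$ by at most $\sigma(s)$. To handle $D$, fix a vertex $t$, and let $R$ be the set of vertices that reach $t$ in an independent fresh realization $T'$. We claim that
$$\Pr\big[R\cap(A\cup\{s\})=\emptyset,\ R\cap D\ne\emptyset\big]\le\Pr[s\in R].\tag{1}$$
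Summing (1) over $t$ shows that adding $D$ contributes at most another $\sigma(s)$.

The claim is trivial for $t=s$. Otherwise, search backwards from $t$. Open one discovered vertex $x$ at a time by revealing $T'_x$, and stop as soon as $s$ is discovered. The event $O_x$ that $x$ is opened is independent of $T'_x$, so
$$\Pr[s\in R]=\sum_x\Pr[O_x]\Pr[s\in T'_x].$$

On the event in (1), the search opens all of $R$. So some $x\notin A\cup\{s\}$ satisfies $O_x$, $T'_x\cap S=\emptyset$ and $x\in D$. These three events are independent, and
$$\Pr[T'_x\cap S=\emptyset]\,q_x\le\Pr[s\in T'_x].$$
A union bound over $x$ proves (1). ∎

*Proof of Theorem 3.1.* Propositions 3.4 and 3.6 give the guarantee, with $C=2$. Lemma 3.3 shows that it is tight. ∎

## 4. Infimum of the Gap for Two or More Hops

**Theorem 4.1.** For every finite $r\ge2$ we have $\rho_r=0$. Even the infimum of $g_{r+1}(k)/g_r(k)$ is zero.

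**Theorem 4.2.** For infinitely many $k$ there is a triggering model with
$$g_2(k)=\Omega(\log k)\cdot\max_{|S|\le k}\sigma(S).$$

We construct long chains in which restarting a cascade where it died is worth far more than starting it. To find that point with only two hops, each seed sends live edges to vertices that are already infected, which pushes the observed region forward. These edges have no immediate gain, so we add two gadgets that make greedy choose them.

### 4.1 Construction

We describe triggering sets by *keys*. A *candidate* is a vertex without in-edges that holds a fixed set of keys. Every other vertex draws a set of vertices and keys. Its triggering set consists of the drawn vertices and all candidates holding a drawn key. A seed *hits* $v$ if it belongs to $T_v$. Two-hop feedback reveals the edges leaving the seeds and the vertices they hit.

Fix $N\ge3$ and set
$$K=8N^2,\qquad L=2K(N-1),\qquad k=4L,\qquad \varepsilon=\frac1{2LN}.$$
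The integers $M,n,m$ are chosen sufficiently large in this order, with $K\mid M$ and $12\mid m$.

**The core.** There are $2L$ *blocks* of $M$ disjoint *chains*, each chain with its own keys. A chain has main vertices $x_1,\dots,x_N$. The vertex $x_N$ has weight $N/M$, and all other vertices of the chain have weight zero. The vertex $x_1$ always draws a key $\lambda_1$. For $2\le j\le N$:

- A relay $y_j$ always draws $\{x_{j-1}\}$.
- There are $K$ sets $Y_{j,1},\dots,Y_{j,K}$ of $n$ *probes*. A probe $y$ draws $\{x_{j-1},\kappa_y\}$ with probability $\varepsilon$, and draws nothing otherwise.
- With probability $1/j$, the vertex $x_j$ draws $\{\lambda_j\}$. Otherwise it chooses a uniform *slot* $i\in[K]$ and draws $\{y_j,\kappa_{j,i}\}\cup Y_{j,i}$.

The $\lambda_j$ are *restart keys*. The keys $\kappa_y$ and $\kappa_{j,i}$ are *viewing keys*, and $x_{j-1}$ is their *guard*. If the guard is infected, so is any vertex that draws one of these keys. Such keys then infect nothing new.

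The vertex $x_j$ reaches $x_N$ with probability $\prod_{i=j+1}^N(1-1/i)=j/N$. So every restart key has prior value $1/M$.

**Moves.** A *move* consists of one restart key from each chain of one block. At a step $\tau\le2L$, the only *allowed* move takes $\lambda_1$ in every chain of block $\tau$. At later steps all moves are allowed.

**The viewing schedule.** For sets $Z',Z$ of core vertices, we define a set $P_\tau(Z',Z)$ of viewing keys. It is empty unless $2L<\tau\le3L$. Split these $L$ steps into consecutive pairs, labeled $(j,i)\in\{2,\dots,N\}\times[K]$ in lexicographic order. In pair $(j,i)$, only chains with $x_{j-1}\in Z'$ contribute.

- In the first step, each such chain contributes the key of its first probe in $Y_{j,i}\cap Z$, if there is one.
- In the second step, each such chain with $x_j\in Z\setminus Z'$ contributes $\kappa_{j,i}$. If more than $2M/K$ chains of a block qualify, only the first $2M/K$ contribute.

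**Purses and shadows.** For each $\tau\in[k]$ and each set $Z$ of core vertices, there is a *purse* $(\tau,Z)$ of $m$ *coins*. A coin is a sink of weight $36/m$. It draws either the master key of its purse or its own private key, with equal probability.

For each $\tau\in[k]$ and each core vertex $x$, there is a *shadow* $x^\tau$. This is a sink of weight $\eta$ that always draws $x$ and a key of its own.

**Candidates.** The first candidate $a_1$ has weight $10$. It holds the allowed move of step 1 and the master key of purse $(1,\emptyset)$.

The other candidates are $a(\tau,Z',Z,b,C)$. Here $2\le\tau\le k$, the sets $Z',Z$ are arbitrary sets of core vertices, $b$ is a move allowed at step $\tau$, and $C$ is a set of $m/3$ coins of purse $(\tau-1,Z')$. This candidate has weight $\eta\delta|Z|$ and holds:

- the keys in $b$ and in $P_\tau(Z',Z)$;
- the master key of purse $(\tau,Z)$ and the private keys of $C$;
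- the keys of the shadows $x^\tau$ with $x\notin Z$.

We take $\delta>0$ smaller than the probability of every possible joint outcome of the core draws. We take $\eta>0$ so small that all shadows, together with any one candidate other than $a_1$, weigh less than $1/2$.

### 4.2 The Run of Two-Hop Greedy

In a chain, let $J$ be the least $j\ge2$ such that $x_j$ draws $\lambda_j$, with $J=0$ if there is none. Then $\Pr[J=j]=\frac1{j(j-1)}$ for $2\le j\le N$, so
$$\mathbb EJ=1+\tfrac12+\dots+\tfrac1{N-1}>\ln N.$$
Let $\mathcal E$ be the event that all of the following hold.

1. In each block, the average of $J$ is at least $\ln N$.
2. In each block and for each $(j,i)$, at most $2M/K$ of the vertices $x_j$ choose slot $i$.
3. Every $Y_{j,i}$ contains a probe with a nonempty draw.
4. In each purse, between $m/3$ and $7m/12$ coins draw their private keys.

By the law of large numbers, we can choose $M$, then $n$, then $m$ so that $\Pr[\mathcal E]\ge1/2$.

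Gains are always conditioned on the history only, not on $\mathcal E$. We call an event *certain* if it has probability one given the history. Let $\beta_\tau$ be the largest gain in the core of an allowed move at step $\tau$, and put $Z_1=\emptyset$.

**Lemma 4.3.** We have $\mu<30$, and greedy first picks $a_1$. On $\mathcal E$, at each step $2\le\tau\le k$, two-hop greedy gains at least $30+\beta_\tau$ and picks a candidate $a(\tau,Z_{\tau-1},Z_\tau,b_\tau,C_\tau)$ such that:

- all coins of $C_\tau$ drew their private keys;
- $Z_\tau$ is the set of core vertices that, before step $\tau$, are certain to be infected by the earlier seeds together with $b_\tau$.

*Proof.* We use induction on $\tau$, and bound the parts of a candidate's gain separately.

*Viewing keys.* A viewing key whose guard is certainly infected gains nothing. Suppose a guard $x_{j-1}$ is not certainly infected. Then no seed has hit it, and by induction no seed has held a key that it guards. So no edge leaving $x_{j-1}$, $y_j$ or a probe in $Y_{j,1}\cup\dots\cup Y_{j,K}$ has been seen. The history says nothing about the draws of these probes. About $x_j$ it says at most whether $\lambda_j$ was drawn.

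Hence $\kappa_y$ is drawn with conditional probability $\varepsilon$, and $\kappa_{j,i}$ with conditional probability at most $1/K$. The viewing keys of any candidate therefore gain at most
$$\max\Big\{2LM\varepsilon,\ 2L\cdot\frac{2M}K\cdot\frac1K\Big\}\cdot\frac NM\le1$$
in the core.

*Moves.* If $\tau\le2L$, nothing is known about the draws of the $x_j$ with $j\ge2$, so every move gains at most $1$. If $\tau>2L$, every move gains at most $\beta_\tau$. Thus any candidate gains at most $\beta_\tau+2$ in the core, and at most $2$ when $\tau=1$.

*Coins.* A master key gains $18$ if it is unused and $0$ otherwise. A set of $m/3$ private keys gains $6$ in an untouched purse. In a purse $(\tau',Z_{\tau'})$ with $\tau'\le\tau-2$, it gains at most $36(\frac7{12}-\frac13)=9$. In purse $(\tau-1,Z_{\tau-1})$ all draws are known. There the best sets gain $12$, and they are exactly the sets whose coins all drew private keys.

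*Comparison.* A non-candidate always gains less than $2$. At step 1, the gain of $a_1$ lies in $[29,29.5)$, while other candidates gain less than $27$. This proves the first assertion.

At a step $\tau\ge2$, some candidate whose first two indices are $(\tau,Z_{\tau-1})$ gains at least $18+12+\beta_\tau$. Every candidate not of this form gains less than $18+9+(\beta_\tau+2)+\frac12$. So greedy picks one of this form, with a best set $C$.

The viewing keys of such a candidate have guards in $Z_{\tau-1}$, and these guards are certainly infected. So the set $I_b$ of core vertices infected after the step depends on the candidate only through its move $b$. The gain then depends on $Z$ only through the term
$$\eta\sum_{x\notin Z}\Pr[x\notin I_b\mid\text{history}]+\eta\delta|Z|.$$
Each probability here is zero or exceeds $\delta$. The unique best $Z$ is therefore the set of $x$ for which it is zero. ∎

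**Lemma 4.4.** On $\mathcal E$, we have $\beta_\tau\ge\ln N$ for $3L<\tau\le4L$.

*Proof.* Fewer than $2L$ moves are made in steps $2L+1,\dots,\tau-1$, so some block receives none of them. Fix a chain of this block. We show by induction on $j\ge2$ that if none of $x_2,\dots,x_{j-1}$ drew its restart key, then at the start of pair $(j,1)$ the vertex $x_{j-1}$ lies in $Z'$ and has been hit by a seed. The first $2L$ steps ensure this for $j=2$.

Assume it for $j$. The edges leaving $x_{j-1}$ have been seen, so the probes of $Y_{j,i}$ in $Z$ are exactly those with nonempty draws. By item 3, the first seed of pair $(j,i)$ hits one of them. The edge from this probe to $x_j$ is revealed, and it is live exactly when $x_j$ chose slot $i$.

If $x_j$ chose slot $i$, it becomes certainly infected at this moment. It was not so before, since it might have drawn $\lambda_j$. At the second step of the pair it therefore lies in $Z\setminus Z'$. By item 2, that seed holds $\kappa_{j,i}$ and hits $x_j$. This completes the induction.

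If instead $j=J$, all $K$ tests fail, so $x_j$ is known to have drawn $\lambda_j$. No later guard of the chain is infected, and nothing is learned about the draws of $x_{j+1},\dots,x_N$. The key $\lambda_J$ thus gains $(J/N)(N/M)=J/M$. Take this key in every chain of the block with $J\ne0$, and apply item 1. ∎

### 4.3 Proof of Theorems 4.1 and 4.2

On $\mathcal E$, every step gains at least $\mu$, and each of the last $L$ steps gains at least $\ln N$. So for $r=2$, Lemma 3.2 applies with
$$\Gamma=\tfrac12L\ln N=\tfrac18k\ln N.$$
Since $\mu<30$, the ratio $(k+3)\mu/\Gamma$ tends to zero as $N\to\infty$.

For $r>2$, give each candidate a private incoming path of $r-2$ always-live edges. Its first vertex has weight $1/4$, and its other new vertices have weight zero. Until it is seeded, the first vertex gains exactly $1/4$ more than the later vertices of the path and the candidate. Its $r$-hop feedback is the two-hop feedback of the candidate. So the same run occurs, and still $\mu<30$. This proves Theorem 4.1.

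For Theorem 4.2, use the instance of Section 4.1 without decoys. It has $g_2(k)\ge\frac18k\ln N$ and $k=O(N^3)$, while $\sigma(S)\le k\mu<30k$ for $|S|\le k$. ∎

## 5. Infimum of the Gap for LTM and ICM

Section 4 uses triggering sets that contain both a vertex and a key. When each vertex has at most one parent, no fixed radius drives the ratio to zero.

**Theorem 5.1.** For $r\ge2$,
$$\Omega\Big(\frac1{r^2\log r}\Big)\le\rho_r^{\rm LTM}\le O\Big(\frac{\log r}{\sqrt r}\Big).$$
The lower bound holds against every $r$-hop policy.

### 5.1 Examples

Let $W$ be large, and set $D=\lceil4W\ln W\rceil$, $k=2W$ and $L=(k+1)D$. Take $W$ disjoint chains of $L$ *stages*. A stage has layers $0,\dots,D$ of $W$ vertices each.

- Each vertex in a positive layer draws a uniform parent in the preceding layer.
- Layer $0$ contains one *source*, which has no parent. Its other vertices draw uniform parents in the last layer of the preceding stage, or have no parent in the first stage.
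- Sources have weight $2$, last-layer vertices have weight $1/W$, and all others have weight zero.

The descendants of the last layer of stage $i$, including that layer, have expected weight
$$h_i=\sum_{j=0}^{L-i}(1-1/W)^j<W.$$
By symmetry, a vertex of stage $i$ has influence $h_i/W$, plus $2$ if it is a source. So $2<\mu<3$, and $\mu$ is attained exactly at the sources of the first stages.

Within a stage, let $Z_j$ count the descendants of its source in layer $j$. Then $Z_0=1$, and $Z_{j+1}$ given $Z_j$ is binomial with parameters $W$ and $Z_j/W$. Thus $(Z_j)$ is a martingale, and
$$\mathbb E[Z_D(W-Z_D)]=(1-1/W)^D(W-1).$$
Call the stage *captured* if $Z_D=W$, *mixed* if $0<Z_D<W$, and *wide* if some $Z_j>W/2$. The last identity, the equality $\mathbb EZ_D=1$ and the maximal inequality give, in turn,
$$\Pr[\text{mixed}]\le W^{-4},\qquad\Pr[\text{captured}]\ge W^{-1}-W^{-4},\qquad\Pr[\text{wide}]\le2/W.$$

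Let $\mathcal F$ be the event that no stage is mixed and that any $D$ consecutive stages include a captured one. The stage types are independent and there are $O(W^3\log W)$ stages, so $\Pr[\mathcal F]=1-o(1)$.

A live path entering a captured stage from the preceding stage cannot reach its last layer. So on $\mathcal F$, live paths have at most $(D+1)^2$ vertices. For $r\ge(D+1)^2$, the $r$-hop and full-adoption feedback then coincide, and it suffices to follow full-adoption greedy.

**Starting.** Suppose all seeds so far are first-stage sources, and their stages are neither wide nor mixed. Their cascades died inside these stages. In each layer of such a stage, at least $W/2$ vertices are uninfected. These vertices are exchangeable given the history and have disjoint sets of descendants, so each gains at most $2h_1/W<2$. All other gains are unchanged, so greedy tries another first-stage source and gains $\mu$.

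Each newly tried stage is independent of the past. The probability that this process ends at a captured stage within $W$ trials is therefore at least
$$W\,(W^{-1}-W^{-4})\,(1-2/W-W^{-4})^W=e^{-2}-o(1).$$
For large $W$, this event and $\mathcal F$ occur together with probability at least $1/8$. Assume that they do.

**Continuing.** Suppose the last seed was the source of a captured stage $i$. Its cascade fills the last layer of every stage from $i$ until the next captured stage $i'\le i+D$, where it dies. All non-source vertices in layer $0$ of stage $i'$ are infected. So every uninfected vertex of that stage is known to descend from its source. Nothing is known about later stages.

The source of stage $i'$ thus gains $2+h_{i'}$, strictly more than any other vertex of its stage. During the first $k$ steps we have $L-i'\ge W$, so $h_{i'}\ge W/2$. Vertices in earlier stages of this chain gain at most $2$, because the last layers of those stages are infected. All remaining vertices gain less than $3$. Greedy therefore seeds the source of stage $i'$, and the argument repeats.

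So every step gains at least $\mu$, and at least $W$ steps gain at least $W/2$. Lemma 3.2 with $\Gamma=W^2/16$ gives $\rho_r^{\rm LTM}=O(1/W)$. We may take $W=\Theta(\sqrt r/\log r)$, which proves the upper bound of Theorem 5.1.

### 5.2 Lower Bound

Fix an LTM and an $r$-hop policy with at most $k$ seeds. Let $S$ and $A$ be its final seed set and observed set, and put
$$\Psi=\mathbb E\sum_{u\in A}\sigma(u).$$
Paths are simple and may have no edges. We write $w(H)$ for the product of the edge probabilities of a path, walk or tree $H$. Each vertex has at most one parent, so $\sigma(u)$ is the sum of $w(P)$ over all paths $P$ from $u$. Let $\mathcal P(u)$ be the set of paths from $u$ with at most $r$ edges.

We first show that being live makes a tree no more likely to meet $A$.

**Lemma 5.2.** For every out-tree $H$,
$$\Pr[H\text{ is live and meets }A]\le w(H)\Pr[H\text{ meets }A].$$

*Proof.* Condition on a final history in which $H$ avoids $A$. By Fact 2.2, the edges $(u,v)$ of $H$ are live independently, each with probability at least $w(u,v)$. So $\Pr[H\text{ is live and avoids }A]\ge w(H)\Pr[H\text{ avoids }A]$. Subtract this from $\Pr[H\text{ is live}]=w(H)$. ∎

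This yields a moment bound for the neighborhoods of adaptively chosen seeds.

**Lemma 5.3.** Let $f\ge0$ be a function on paths with $f(Q)\le f(Q')$ whenever $Q'$ is a final segment of $Q$. Suppose that $\sum_{Q\in\mathcal P(u)}w(Q)f(Q)\le c\,\sigma(u)$ for all $u$. Let $Y_s$ be the sum of $f$ over the live paths in $\mathcal P(s)$. Then for every integer $\ell\ge1$,
$$\mathbb E\sum_{s\in S}Y_s\le\ell\,c\,(r+1)\,(k\mu)^{1-1/\ell}\,\Psi^{1/\ell}.$$

*Proof.* A *bundle* is a tuple $(Q_1,\dots,Q_\ell)$ of paths with at most $r$ edges each and a common start, whose union $H$ is an out-tree. Its *value* is $w(H)\prod_if(Q_i)$. Any $\ell$ live paths in $\mathcal P(s)$ form a bundle, and it meets $A$ if $s\in S$. Expanding $Y_s^\ell$ and applying Lemma 5.2 and a union bound gives
$$\mathbb E\sum_{s\in S}Y_s^\ell\le\sum_u\Pr[u\in A]\cdot(\text{total value of the bundles containing }u).$$

To bound this total, choose the index of a path through $u$, in $\ell$ ways. The paths of any fixed length ending at $u$ have total weight at most one. So the choices of this first path contribute at most $(r+1)c\,\sigma(u)$.

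Now add the other paths one at a time. When $i$ paths are present, the next one follows their union up to one of at most $i(r+1)$ vertices and then uses only new edges. For each such vertex, the continuations contribute at most $c\mu$. The total value is therefore at most $\ell!\,(c(r+1))^\ell\mu^{\ell-1}\sigma(u)$.

By the inequalities of Jensen and Hölder,
$$\Big(\mathbb E\sum_{s\in S}Y_s\Big)^\ell\le k^{\ell-1}\,\mathbb E\sum_{s\in S}Y_s^\ell\le\ell!\,(c(r+1))^\ell(k\mu)^{\ell-1}\Psi.$$
Taking $\ell$-th roots proves the lemma. ∎

*Proof of the lower bound in Theorem 5.1.* We apply Lemma 5.3 twice.

First let $f(Q)=\sigma(x)$, where $x$ is the end of $Q$. We claim that $c=(r+1)^2$ is valid. Given $Q\in\mathcal P(u)$ and a path $P$ from $x$, let $z$ be the last vertex of $P$ on $Q$. Following $Q$ to $z$ and then $P$ gives a path $P^*$ from $u$. The remaining pieces form a closed walk $C$ from $z$ through $x$ to $z$, and $w(Q)w(P)=w(P^*)w(C)$.

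The pair $(Q,P)$ is determined by $P^*$, $C$ and the lengths of the two parts into which $z$ divides $Q$. If the second length is zero, then $C$ is trivial. Otherwise $C$ visits $z$ only at its ends. Such walks have total weight at most one, since read backwards they are disjoint first-return events for the random walk that steps from $v$ to $v'$ with probability $w(v',v)$. This proves the claim.

For this $f$ we have $\Psi\le\mathbb E\sum_{s\in S}Y_s$. Lemma 5.3 with $\ell=2$ therefore gives
$$\Psi\le4(r+1)^6k\mu.$$

Next let $f(Q)$ be the total weight of the paths from the end of $Q$ that meet $Q$ nowhere else. A path from $u$ has at most $r+1$ initial segments in $\mathcal P(u)$, so $c=r+1$ is valid.

Each $x\in A$ ends a live path $Q_x\in\mathcal P(s)$ for some seed $s$, and $Q_x$ lies inside $A$. In a fresh realization, every vertex reached from $A$ is reached by a path that meets $A$ only at its start. Hence
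$$\sigma(A)\le\sum_{x\in A}f(Q_x)\le\sum_{s\in S}Y_s.$$
Take $\ell=\lceil\ln(r+1)\rceil$. By Proposition 3.5 and Lemma 5.3, the expected influence of the policy is at most
$$\ell\,(r+1)^2\big(4(r+1)^6\big)^{1/\ell}k\mu=O(r^2\log r)\,k\mu.$$
Proposition 3.4 completes the proof. ∎

### 5.3 Independent Cascades

**Remark 5.4.** Known results quickly give $\rho_r^{\rm ICM}=1-1/e$ for all finite $r$. Golovin and Krause (2011) show that full-adoption greedy obtains $1-1/e$ of the influence of any full-adoption policy, and every $r$-hop policy is such a policy.

Conversely, Lemma 3.3 of CPST gives instances with $g_\infty(k)/g_0(k)\to1-1/e$ whose only random edge $(s,t)$ leaves the first greedy seed $s$. Replace this edge by a path of $r+1$ edges through vertices of weight zero, with only the last edge random. Then $r$-hop greedy behaves as non-adaptive greedy, while greedy with more hops behaves as full-adoption greedy did before.

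## 6. Conclusion and Open Problems

In the triggering model, the infimum of the greedy feedback gap is $1-1/e$ at radius zero, $1-1/\sqrt e$ at radius one, and zero at every larger finite radius.

For LTM we have shown polynomial decay but have not determined the exponent, which lies between $1/2$ and $2$. The exact value of $\rho_1^{\rm LTM}$ is also open.

Our two-hop instances are very large and rely on greedy comparing gains exactly. It would be interesting to know whether Theorem 4.1 holds for greedy with a constant relative error, or for graphs of size polynomial in the budget.
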